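\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}
\title{\textbf{Necessity of Passivity for \\ Block-Wise Accelerated Convex Optimisation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study asks whether passivity in time-dilated coordinates, a known sufficient condition for accelerated convergence, is also necessary. It is not necessary for an optimiser that runs alone. It becomes necessary when the optimiser updates one block of variables and Nesterov's flow updates the rest. For an arbitrary nonlinear optimiser, the smallest term that must be added to Nesterov's bound equals the available storage of the optimiser. The same identity holds in discrete time with the optimised gradient method as the partner. For an optimiser built on a marginally stable linear generator, the accelerated rate survives with some constant if and only if the generator is positive real. In particular, two flows can each converge as $\mathcal{O}(1/t^{2})$ on every smooth convex function while their block-wise combination diverges exponentially.
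\end{abstract}

\section{Introduction} \label{Sec:Intro}
The continuous-time limit of Nesterov's method reduces a convex objective at the rate $\mathcal{O}(1/t^{2})$ \cite{Su2016}. This rate was traced in \cite{Suh2022} to a conservation law in dilated coordinates. Cho and Shin \cite{Cho2023} combined that law with the dissipativity viewpoint of \cite{Hu2017}. They showed that any passive linear generator between the gradient and the dilated variable $v=\gamma(t)(\theta-\theta_{*})$ gives the rate $1/\gamma(t)$. Passivity has since been used to analyse discrete-time momentum methods as well \cite{Moalemi2026}. In these works it is a sufficient condition. The multipliers of \cite{Zames1968,Lessard2016} provide other certificates, so it is natural to ask which property of an optimiser, if any, requires passivity.

Control theory has converse results of two kinds. First, a system that remains stable against every passive environment must be passive. This was proved for linear systems in \cite{Colgate1988}, extended in \cite{Stramigioli2015,Khong2018}, and applied to population games in \cite{Mabrok2016}. The environment in these results may be tailored to the system under test. Second, performance estimation \cite{Taylor2017} and a discrete-time multiplier test \cite{Kharitenko2024} are exact in unrestricted dimension. They treat a given linear method by searching over a large family of certificates, and they do not single out passivity.

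The starting point here is a feature of the proof in \cite{Cho2023}: storage functions add. Different passive optimisers can therefore be assigned to different blocks of one objective function. We prove that this ability characterises passivity, and that one fixed partner suffices to test it.
\begin{itemize}
\item Theorem \ref{Thm:generic} gives the exact worst case when an arbitrary optimiser runs beside Nesterov's flow. Two partner coordinates suffice. The optimiser need not be linear, continuous, or finite-dimensional.
\item Theorem \ref{Thm:LTI} shows that, for linear generators of any order, every failure of positive realness destroys the order of convergence. This includes generators that are accelerated when used alone.
\item Theorem \ref{Thm:discrete} extends the exact result to all deterministic gradient-based methods on functions with a prescribed smoothness constant.
\end{itemize}
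To our knowledge, these are the first converse passivity theorems for accelerated convergence rates.

\section{Preliminaries} \label{Sec:Prelim}
This section collects the notation and the known results used below. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Convex Optimisation}
A function is called \emph{smooth} if its gradient is Lipschitz, and \emph{$L$-smooth} if $L$ is a Lipschitz constant. We minimise a smooth convex function $f$ of $X=(\theta,\xi)$ that has a minimiser $X_{*}=(\theta_{*},\xi_{*})$ and minimum $f_{*}$. Its gradient is $\Pi=(g,p)$, where $g=\nabla_{\theta}f$ and $p=\nabla_{\xi}f$, and we write $F=f-f_{*}$. For any family of triples $(X_{i},\Pi_{i},F_{i})$, define the Bregman divergence of the data by
\begin{equation} \label{Eq:D}
D(i,j)\triangleq F_{i}-F_{j}-\ip{\Pi_{j}}{X_{i}-X_{j}}
\end{equation}

\begin{lem}[Interpolation, Theorem 1.3 in \cite{Azagra2017}; see \cite{Taylor2017} for finite families] \label{Lem:interp}
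Consider any family of triples in a real Hilbert space. There is an $L$-smooth convex function with value $F_{i}$ and gradient $\Pi_{i}$ at each $X_{i}$ if and only if
\begin{equation} \label{Eq:interp}
D(i,j)\geq\frac{1}{2L}\|\Pi_{i}-\Pi_{j}\|^{2}\qquad\text{for all } i,j
\end{equation}
\end{lem}

Our families always include an index $*$ with the triple $(X_{*},0,0)$, which makes $X_{*}$ a minimiser. Hence $D(i,*)=F_{i}$ and $D(*,i)=\ip{\Pi_{i}}{X_{i}-X_{*}}-F_{i}$.

\subsection{Positive Realness and Passivity}
For a real, scalar, strictly proper rational function $G(s)$, let $G[u]$ be its zero-state response to an input $u$ on $[t_{0},\infty)$, applied to each coordinate.

\begin{defn}[Admissible Generator] \label{Defn:adm}
The function $G$ is \emph{admissible} if it has no pole in the open right half-plane, its poles on the imaginary axis are simple with positive residues, and $0$ is one of them. The residue at $0$ is denoted by $r_{G}$.
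\end{defn}

An admissible $G$ is positive real exactly when $\operatorname{Re}G(i\omega)\geq0$ away from its poles.

\begin{lem}[Storage Bound] \label{Lem:PR}
If $G$ is admissible and positive real, then every constant vector $e$ and every continuous input $u$ satisfy
\begin{equation} \label{Eq:PR}
-\int_{t_{0}}^{t}\ip{u}{e+G[u]}d\tau\leq\frac{\|e\|^{2}}{2r_{G}}
\end{equation}
\end{lem}
\begin{proof}
The function $G_{1}=G-r_{G}/s$ is positive real. The Kalman-Yakubovich-Popov lemma \cite{Khalil2015} therefore gives $\int_{t_{0}}^{t}\ip{u}{G_{1}[u]}d\tau\geq0$. With $w=\int_{t_{0}}^{t}u\,d\tau$, the left side of Eq. \eqref{Eq:PR} is at most $-\ip{w}{e}-\frac{r_{G}}{2}\|w\|^{2}$. Maximising over $w$ gives the claim.
\end{proof}

\subsection{Conservation Law in Dilated Coordinates}
Suppose that $X(t)$, $\Pi(t)$, and $F(t)$ are locally Lipschitz and that $\dot{F}=\langle\Pi,\dot{X}\rangle$. Direct calculation gives
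\begin{align}
D(s,t)&=\int_{t}^{s}\langle\Pi(r)-\Pi(t),\dot{X}(r)\rangle\,dr,\qquad \frac{d}{dt}D(*,t)=\langle\dot{\Pi},X-X_{*}\rangle \label{Eq:D_int}\\
\frac{d}{dt}(\gamma F)&=\ip{\Pi}{\frac{d}{dt}\left[\gamma(X-X_{*})\right]}-\dot{\gamma}D(*,t) \label{Eq:consv}
\end{align}
for any differentiable $\gamma$. Eq. \eqref{Eq:consv} underlies the conservation laws of \cite{Suh2022,Cho2023}. We write \emph{Nesterov's flow} as
\begin{equation} \label{Eq:Nest}
\frac{d}{dt}(\gamma\xi)=\dot{\gamma}z,\qquad\dot{z}=-\frac{\dot{\gamma}}{4}p,\qquad\xi(t_{0})=z(t_{0})=\xi_{0}
\end{equation}
For $\gamma=t^{2}$, this is $\ddot{\xi}+\frac{3}{t}\dot{\xi}+p=0$. Another increasing $\gamma$ only changes the time variable. The flow is lossless, in the sense that
\begin{equation} \label{Eq:lossless}
\ip{p}{\frac{d}{dt}\left[\gamma(\xi-\xi_{*})\right]}=-\frac{d}{dt}\,2\|z-\xi_{*}\|^{2}
\end{equation}

\section{Necessity of Passivity for Optimisers} \label{Sec:Main}
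\subsection{Generic Optimiser}
Let $\gamma=t^{2}$ and $t_{0}=0$. Call a signal \emph{regular} if it is a locally Lipschitz function of $t^{2}$ on $t\geq0$. Any motion that starts at rest with locally bounded acceleration is regular, and so is the gradient of a smooth function along it.

An \emph{optimiser} is any causal map $\mathcal{A}$ from regular signals $g$ in $\mathbb{R}^{n}$ to regular signals $\theta$ in $\mathbb{R}^{n}$ with $\theta(0)=\theta_{0}$. A \emph{joint trajectory} on $f:\mathbb{R}^{n}\times\mathbb{R}^{d}\to\mathbb{R}$ is a regular solution of Eq. \eqref{Eq:Nest} together with
\begin{equation} \label{Eq:joint}
\theta=\mathcal{A}[g],\qquad(g,p)=\nabla f(\theta,\xi)
\end{equation}
Thus each block receives only its own partial gradient.

\begin{defn}[Passivity in Dilated Coordinates] \label{Defn:storage}
With $v=t^{2}(\mathcal{A}[g]-\theta_{*})$, define
\begin{equation} \label{Eq:S}
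S_{T}(\theta_{*})\triangleq\sup_{g\text{ regular}}\int_{0}^{T}\ip{g}{\dot{v}}dt,\qquad S(\theta_{*})\triangleq\sup_{T>0}S_{T}(\theta_{*})
\end{equation}
The optimiser is \emph{passive} if $S(\theta_{*})<\infty$ for every $\theta_{*}$.
\end{defn}

The quantity $S$ is the available storage \cite{Willems1972} for the supply rate $-\ip{g}{\dot{v}}$ used in \cite{Cho2023}. The supremum includes signals $g$ that no convex function of $\theta$ could produce. This is why passivity can be conservative for an optimiser that runs alone. The proof below shows that two Nesterov coordinates turn every such signal into the partial gradient of a convex function, with arbitrarily little loss in Eq. \eqref{Eq:consv}.

\begin{thm}[Exact Converse] \label{Thm:generic}
For every optimiser, every $\theta_{*}\in\mathbb{R}^{n}$, $T>0$, and $d\geq2$,
\begin{equation} \label{Eq:main}
\sup\left\{T^{2}\left[f(X(T))-f_{*}\right]-2\|\xi_{0}-\xi_{*}\|^{2}\right\}=S_{T}(\theta_{*})
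\end{equation}
The supremum is over $\xi_{0},\xi_{*}\in\mathbb{R}^{d}$, smooth convex functions $f$ minimised at $(\theta_{*},\xi_{*})$, and joint trajectories on $[0,T]$. Both sides may be infinite.
\end{thm}

\begin{proof}
Translate $X_{*}$ to $0$. Take $t^{2}/T^{2}$ as the new time variable and multiply $f$, $g$, and $p$ by $T^{2}$. We then have $\gamma(t)=t$ on $[0,1]$, and regular means Lipschitz. Let $I=\int_{0}^{1}\ip{g}{\dot{v}}dt$, which is unchanged by this rescaling. Eqs. \eqref{Eq:consv} and \eqref{Eq:lossless} give
\begin{equation} \label{Eq:balance}
F(1)-2\|\xi_{0}\|^{2}=I-2\|z(1)\|^{2}-\int_{0}^{1}D(*,t)\,dt
\end{equation}
Convexity gives $D(*,t)\geq0$, which proves ``$\leq$''.

For the reverse inequality, fix any Lipschitz $g$ and let $\theta=\mathcal{A}[g]$. We construct $f$ so that this pair is part of a joint trajectory and the last two terms of Eq. \eqref{Eq:balance} are arbitrarily small. It suffices to take $d=2$, since $f$ may ignore further coordinates. A scalar Nesterov trajectory with input $p$ and terminal value $z(1)=\zeta$ is $\xi=\zeta+\mathcal{N}[p]$, where
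\[
\mathcal{N}[p](t)=\frac{1}{4}\int_{0}^{1}\int_{rt}^{1}p(r')\,dr'\,dr
\]
This function is Lipschitz when $p$ is bounded. We have $\lambda\triangleq\mathcal{N}[1]=(2-t)/8$ and $\mathcal{N}[t]=(3-t^{2})/24$. Hence, on $[0,1]$,
\begin{equation} \label{Eq:ratios}
\lambda\geq\frac{1}{8},\qquad\frac{d}{dt}\frac{1}{\lambda}\geq2,\qquad\frac{d}{dt}\frac{\mathcal{N}[t]}{\lambda}=\frac{(1-t)(3-t)}{3(2-t)^{2}}\geq0
\end{equation}

\emph{Step 1: the first coordinate provides convexity.} For $\Lambda>0$, put
\[
p_{1}=\Lambda^{2}t,\qquad\xi_{1}=\Lambda^{-1}+\mathcal{N}[p_{1}],\qquad W=(\theta,\xi_{1}),\qquad\Omega=(g,p_{1})
\]
and consider
\[
\Delta(s,t)=\int_{t}^{s}\ip{\Omega(r)-\Omega(t)}{\frac{d}{dr}\frac{W(r)}{\lambda(r)}}dr
\]
By Eq. \eqref{Eq:ratios}, the coordinate $\xi_{1}$ contributes at least $\Lambda(s-t)^{2}$. Since $g$ and $\theta/\lambda$ are Lipschitz, the block $\theta$ contributes at least $-C(s-t)^{2}$, with $C$ independent of $\Lambda$. Fix any $\Lambda\geq C+1$, so that $\Delta(s,t)\geq(s-t)^{2}$.

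\emph{Step 2: auxiliary data without dissipation.} Define the Lipschitz functions
\[
\phi(t)=\int_{0}^{t}\ip{\Omega}{\frac{d}{dr}\frac{W}{\lambda}}dr,\qquad q=\phi-\frac{\ip{\Omega}{W}}{\lambda}
\]
The data $\bar{X}=(W,\lambda)$, $\bar{\Pi}=(\Omega,q)$, and $\bar{F}=\lambda\phi$ satisfy $\bar{F}=\langle\bar{\Pi},\bar{X}\rangle$ and $\dot{\bar{F}}=\langle\bar{\Pi},\dot{\bar{X}}\rangle$. Their divergences are
\begin{equation} \label{Eq:Dbar}
\bar{D}(*,t)=0,\qquad\bar{D}(s,t)=\bar{F}(s)-\langle\bar{\Pi}(t),\bar{X}(s)\rangle=\lambda(s)\Delta(s,t)\geq\frac{(s-t)^{2}}{8}
\end{equation}

\emph{Step 3: the second coordinate imitates $(q,\lambda)$.} For small $\epsilon>0$, put
\[
p_{2}=\epsilon^{-1}+\epsilon q,\qquad\xi_{2}=\mathcal{N}[p_{2}]=\epsilon^{-1}\lambda+\epsilon\mathcal{N}[q],\qquad X=(W,\xi_{2}),\qquad\Pi=(\Omega,p_{2})
\]
Let $F$ be the primitive of $\langle\Pi,\dot{X}\rangle$ for which $D(*,0)=\epsilon$. The constant part of $p_{2}$ drops out of both formulas in Eq. \eqref{Eq:D_int}, so
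\[
D(s,t)=\bar{D}(s,t)+\epsilon^{2}\int_{t}^{s}\left(q(r)-q(t)\right)\frac{d}{dr}\mathcal{N}[q]\,dr,\qquad\frac{d}{dt}D(*,t)=\epsilon^{2}\dot{q}\,\mathcal{N}[q]
\]
For all sufficiently small $\epsilon$, it follows that
\[
D(s,t)\geq\frac{(s-t)^{2}}{16},\qquad\frac{\epsilon}{2}\leq D(*,t)\leq2\epsilon,\qquad D(t,*)=\ip{\Pi}{X}-D(*,t)=\frac{\lambda}{\epsilon^{2}}+\mathcal{O}(1)\geq1
\]
As $\Pi$ is bounded and Lipschitz, Eq. \eqref{Eq:interp} holds on $[0,1]\cup\{*\}$ for some finite $L$. Lemma \ref{Lem:interp} provides a smooth convex $f$ on which $X$ is a joint trajectory. Here $z(1)=(\Lambda^{-1},0)$, so Eq. \eqref{Eq:balance} gives
\[
F(1)-2\|\xi_{0}\|^{2}\geq I-2\Lambda^{-2}-2\epsilon
\]
Let $\epsilon\to0$, then $\Lambda\to\infty$, and take the supremum over $g$.
\end{proof}

\begin{rem}
By Theorem \ref{Thm:generic}, a bound
\[
f(X(t))-f_{*}\leq\frac{E(\theta_{*})+2\|\xi_{0}-\xi_{*}\|^{2}}{t^{2}}
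\]
holds for all $f$ and $t$ if and only if $E\geq S$. A finite $E$ thus exists exactly for passive optimisers. Now call a family of optimisers \emph{mixable} if every block-wise combination of its members obeys Nesterov's bound $2\|X_{0}-X_{*}\|^{2}/t^{2}$. By Eq. \eqref{Eq:consv}, the optimisers with $S(\theta_{*})\leq2\|\theta_{0}-\theta_{*}\|^{2}$ form a mixable family. By Theorem \ref{Thm:generic}, it contains every mixable family that includes Nesterov's flow.
\end{rem}

\subsection{Particular Case: Linear Time-Invariant Generator}
Theorem \ref{Thm:generic} uses the sharp constant $2$, so it leaves open whether a lack of passivity costs only a constant factor. We now exclude this possibility for the optimisers
\begin{equation} \label{Eq:AG}
\mathcal{A}_{G}:\qquad u=-\dot{\gamma}g,\qquad y=G[u],\qquad\frac{d}{dt}\left[\gamma(\theta-\theta_{0})\right]=\dot{\gamma}y,\qquad\theta(t_{0})=\theta_{0}
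\end{equation}
This is the architecture of \cite{Cho2023} with $\alpha=\dot{\gamma}$ and $\psi=0$. It is centred at $\theta_{0}$, so that it can be run without knowing a minimiser. Nesterov's flow is the case $G=1/(4s)$. We take $t_{0}>0$ and consider two dilations, labelled by $\rho=\lim_{t\to\infty}\dot{\gamma}/\gamma$:
\[
\gamma=t^{2}\quad(\rho=0),\qquad\qquad\gamma=e^{t}\quad(\rho=1)
\]
The blocks may lie in the sequence space $\ell_{2}$. The joint dynamics is a Lipschitz differential equation, so its trajectory is unique.

\begin{thm}[Dichotomy] \label{Thm:LTI}
Let $G$ be admissible. Run $\mathcal{A}_{G}$ on $\theta$ and Nesterov's flow on $\xi$, with the same $\gamma$.
\begin{enumerate}
\item[(a)] If $G$ is positive real, then every smooth convex $f$ with a minimiser satisfies
\[
\gamma(t)F(t)\leq\gamma(t_{0})F(t_{0})+\frac{\|\theta_{0}-\theta_{*}\|^{2}}{2r_{G}}+2\|\xi_{0}-\xi_{*}\|^{2}
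\]
\item[(b)] Otherwise, there are $\delta>0$, a smooth convex $f$ on $\ell_{2}\times\ell_{2}$ with a minimiser, and an initial point such that $F(t)\geq ce^{(\delta-\rho)t}$ for all large $t$. Up to any time $T$, the same trajectory occurs in dimension $\mathcal{O}(T)$, with the same smoothness bound and initial distance.
\end{enumerate}
\end{thm}

In case (b), the objective diverges exponentially for $\gamma=t^{2}$. For $\gamma=e^{t}$, it decays no faster than $\gamma^{-1+\delta}$. The proof uses a train of pulses, each of which extracts energy from $G$, and a train of Nesterov pulses that keeps the data convex. Combining shifted copies of one signal is an idea from the losslessness proof of the S-procedure \cite{Megretski1993}. Here the copies overlap in time and occupy separate coordinates.

\begin{proof}
Eq. \eqref{Eq:AG} gives $\ip{g}{\frac{d}{dt}[\gamma(\theta-\theta_{*})]}=-\ip{u}{\theta_{0}-\theta_{*}+G[u]}$. Part (a) follows from Lemma \ref{Lem:PR} and Eqs. \eqref{Eq:consv} and \eqref{Eq:lossless}. We prove (b) with $X_{*}=0$.

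\emph{Step 1: pulses.} Write $G=P/Q$ with coprime polynomials, so that $P(0)\neq0$, and let $\partial$ denote differentiation. For $w\in C_{c}^{\infty}(t_{0},\infty)$, the input $u=Q(\partial)w$ has the response $y=P(\partial)w$. For a profile $\chi\in C_{c}^{\infty}(0,\sigma)$, define
\[
u_{\chi}=Q(\partial)(\chi'+\rho\chi),\qquad\theta_{\chi}=P(\partial)\chi
\]
For each large $a$, we construct a scalar trajectory $(g,\theta)$ of $\mathcal{A}_{G}$ with $\theta_{0}=0$ and support in $(a,a+\sigma)$. If $\gamma=e^{t}$, take $w(t)=(\chi'+\chi)(t-a)$, which gives $\theta(t)=\theta_{\chi}(t-a)$. If $\gamma=t^{2}$, take
\[
w(t)=\frac{a\,\chi'(t-a)}{t-P'(0)/P(0)}
\]
Integration by parts gives $\int ty\,dt=aP(0)\int\chi'=0$. Hence $\theta(t)=t^{-2}\int_{a}^{t}2ry(r)\,dr$ has the required support. In both cases, as $a\to\infty$,
\[
\dot{\gamma}(a)g(a+r)\to-e^{-\rho r}u_{\chi}(r),\qquad\frac{\gamma(a)}{\dot{\gamma}(a)}\theta(a+r)\to\theta_{\chi}(r)
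\]
uniformly with all derivatives. Multiply this trajectory by $\sqrt{\gamma(a)}$ and call the result the \emph{pulse} $(g_{a},\theta_{a})$. Then
\begin{equation} \label{Eq:pulse}
g_{a}(a+r)\,\theta_{a}(a+r')\to-e^{-\rho r}u_{\chi}(r)\,\theta_{\chi}(r')
\end{equation}
uniformly with all derivatives. Since $\sqrt{\gamma}/\dot{\gamma}$ is bounded, $g_{a}$ and $\dot{g}_{a}$ are bounded uniformly in $a$.

\emph{Step 2: two profiles.} Parseval's identity gives
\[
\int u_{\chi}(\theta_{\chi}'+\rho\theta_{\chi})\,dr=\frac{1}{2\pi}\int|Q(i\omega)|^{2}(\omega^{2}+\rho^{2})\operatorname{Re}G(i\omega)\,|\hat{\chi}(\omega)|^{2}d\omega
\]
By assumption, $\operatorname{Re}G(i\omega_{0})<0$ for some $\omega_{0}>0$. The integral is negative if $\chi$ is $\cos\omega_{0}r$ times a sufficiently dilated smooth window. Fix such a $\chi$ and its support length $\sigma$, and normalise so that
\begin{equation} \label{Eq:active}
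\int u_{\chi}(\theta_{\chi}'+\rho\theta_{\chi})\,dr=-1
\end{equation}

Step 1 also applies to Nesterov's flow, with $P=1$ and $Q=4s$. A profile $\eta$ then has $\theta_{\eta}=\eta$ and $u_{\eta}=4(\eta''+\rho\eta')$. Fix $\eta_{1}\in C_{c}^{\infty}(0,1)$ with $4\int(\eta_{1}')^{2}=1$, and let
\[
\eta(r)=\sqrt{\sigma_{1}}\,\eta_{1}(r/\sigma_{1}),\qquad m(\tau)=4\int\eta'(r)\eta'(r+\tau)\,dr
\]
For $|\tau|\leq\sigma_{1}$, the function $1-m(\tau)=2\int(\eta'(r+\tau)-\eta'(r))^{2}dr$ lies between $c(\tau/\sigma_{1})^{2}$ and $C(\tau/\sigma_{1})^{2}$. These constants depend only on $\eta_{1}$. We can therefore fix $\sigma_{1}\leq\sigma$ so small that
\begin{equation} \label{Eq:eta}
4\int\eta^{2}<1,\qquad\int_{0}^{\tau}(1-m)\leq\frac{1-m(\tau)}{2}\quad\text{for }|\tau|\leq\sigma_{1}
\end{equation}

\emph{Step 3: the limiting correlation.} For $0<\delta<1$, put $\kappa=\delta-\rho$ and
\[
k_{\chi}(\tau)=-\int e^{-\delta r}u_{\chi}(r)\theta_{\chi}(r+\tau)\,dr
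\]
Define $k_{\eta}$ in the same way, and set
\[
k=k_{\eta}+(1+\rho)\delta k_{\chi},\qquad\phi=\frac{k'(0)}{\kappa},\qquad b(\tau)=\phi\,(e^{\kappa\tau}-1)+k(0)-k(\tau)
\]
We claim that, for small $\delta$,
\begin{equation} \label{Eq:slack}
0<\phi<k(0),\qquad b(\tau)\geq c\tau^{2}\quad\text{for }|\tau|\leq\sigma
\end{equation}
As $\delta\to0$, integration by parts shows that $k$ tends in $C^{2}$ to $k_{0}(\tau)=m(\tau)-\rho\int_{0}^{\tau}m$. This limit vanishes for $|\tau|\geq\sigma_{1}$ and has $k_{0}(0)=1$, $k_{0}'(0)=-\rho$. Eq. \eqref{Eq:active} gives $k_{\chi}'(0)+\rho k_{\chi}(0)\to1$, while
\[
k_{\eta}'(0)+\rho k_{\eta}(0)=-2\delta\int e^{-\delta r}(\eta'+\rho\eta)^{2}dr=-\delta\left(\frac{1}{2}+2\rho\int\eta^{2}\right)+o(\delta)
\]
If $\rho=0$, it follows that $\phi\to1/2$. If $\rho=1$, then $\phi\to1$ and
\[
(1-\delta)(k(0)-\phi)=k(0)+k'(0)-\delta k(0)=\delta\left(\frac{1}{2}-2\int\eta^{2}\right)+o(\delta)>0
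\]
This proves the first part of Eq. \eqref{Eq:slack}. In both cases, $b$ tends in $C^{2}[-\sigma,\sigma]$ to
\[
b_{0}(\tau)=e^{-\rho\tau}-k_{0}(\tau)=\left(e^{-\rho\tau}-1+\rho\tau\right)+\left(1-m(\tau)\right)-\rho\int_{0}^{\tau}(1-m)
\]
By Eq. \eqref{Eq:eta}, $b_{0}\geq(1-m)/2$ for $|\tau|\leq\sigma_{1}$. Elsewhere $b_{0}=e^{-\rho\tau}$. Thus $b_{0}\geq c\tau^{2}$ on $[-\sigma,\sigma]$. Since $b(0)=b'(0)=0$ for every $\delta$, Taylor's theorem gives the second part. Fix such a $\delta$.

\emph{Step 4: the pulse trains.} Fix $a_{0}\geq t_{0}+2$ large enough for Step 1, and let $0<h<1$. For each $a\in\{a_{0},a_{0}+h,a_{0}+2h,\dots\}$, introduce two coordinates:
\begin{itemize}
\item a coordinate of $\xi$ carrying the $\eta$-pulse at $a$, multiplied by $(he^{\kappa a})^{1/2}$;
\item a coordinate of $\theta$ carrying the $\chi$-pulse at $a$, multiplied by $((1+\rho)\delta he^{\kappa a})^{1/2}$.
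\end{itemize}
Let $X(t)$ and $\Pi(t)$ collect the positions and gradient signals. At most $2(\sigma/h+1)$ coordinates are nonzero at any time, so
\begin{equation} \label{Eq:Pi}
\|\Pi(t)\|^{2}+\|\dot{\Pi}(t)\|^{2}\leq Ce^{\kappa t}
\end{equation}
Write $\approx$ for equality up to an error of $\mathcal{O}(h)+o(1)$ as $t\to\infty$, uniformly in $|\tau|\leq\sigma$. By Eq. \eqref{Eq:pulse}, the left side below is, up to $o(1)$, a Riemann sum of mesh $h$ in $r=t-a$ for the integral defining $k$:
\[
e^{-\kappa t}\ip{\Pi(t)}{X(t+\tau)}\approx k(\tau)
\]
The integrand is smooth and compactly supported in $r$. Hence the same relation holds for the partial derivatives in $(t,\tau)$ up to order two.

Let $F$ be the primitive of $\langle\Pi,\dot{X}\rangle$ that vanishes at $t_{0}$ if $\kappa>0$, and at infinity if $\kappa<0$. We have $e^{-\kappa t}\dot{F}\approx\kappa\phi$ and $e^{-\kappa t}\ddot{F}\approx\kappa^{2}\phi$. Consequently,
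\[
e^{-\kappa t}F(t)\approx\phi,\qquad e^{-\kappa t}D(*,t)\approx k(0)-\phi,\qquad e^{-\kappa t}\partial_{\tau}^{2}D(t+\tau,t)\approx b''(\tau)
\]
Both $D(t+\tau,t)$ and its first derivative in $\tau$ vanish at $\tau=0$. By Eq. \eqref{Eq:slack}, we can fix a small $h$ and then a large $t_{1}\geq a_{0}$ such that, for $s,t\geq t_{1}$,
\begin{equation} \label{Eq:near}
F(t)\geq ce^{\kappa t},\qquad D(*,t)\geq ce^{\kappa t},\qquad D(s,t)\geq ce^{\kappa t}(s-t)^{2}\quad\text{if }|s-t|\leq\sigma
\end{equation}
For any two times with $|s-t|\geq\sigma$, the supports give $\ip{\Pi(t)}{X(s)}=0$, and therefore
\begin{equation} \label{Eq:far}
D(s,t)=F(s)+D(*,t)
\end{equation}
Regard $*$ as the time $\infty$. By Eqs. \eqref{Eq:Pi}-\eqref{Eq:far}, for sufficiently small $c_{1}>0$,
\[
R(s,t)\triangleq D(s,t)-c_{1}\|\Pi(s)-\Pi(t)\|^{2}\geq0\qquad\text{for }s,t\in[t_{1},\infty]
\]
We also choose $c_{1}$ so that $F(t)$ and $D(*,t)$ are at least $2c_{1}\|\Pi(t)\|^{2}$ for $t\geq t_{1}$.

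\emph{Step 5: the initial interval.} If $s,t\leq t_{0}+2$, no pulse has started and $R(s,t)=0$. The remaining pairs have $\min(s,t)\leq t_{1}$ and $\max(s,t)\geq t_{0}+2$. They satisfy
\begin{equation} \label{Eq:defect}
R(s,t)\geq-C\min\{(s-t)^{2},1\}
\end{equation}
Indeed, Eq. \eqref{Eq:D_int} gives this when both times are at most $t_{1}+\sigma$. Otherwise it follows from Eq. \eqref{Eq:far}, the choice of $c_{1}$, and the boundedness of the data on $[t_{0},t_{1}]$.

Add one more Nesterov coordinate $\xi^{\circ}$. Its input $p^{\circ}$ equals $1$ until $t_{0}+1$, decreases linearly to $0$ at $t_{1}+1$, and stays at $0$. Eq. \eqref{Eq:Nest} gives
\[
\dot{\xi}^{\circ}(t)=-\frac{\dot{\gamma}}{4\gamma^{2}}\int_{t_{0}}^{t}\gamma\dot{\gamma}p^{\circ}\,dr<0\qquad(t>t_{0})
\]
Thus $\xi^{\circ}$ decreases to a finite limit, and we choose its initial value to make this limit $0$. Its speed is bounded away from zero on $J=[t_{0}+1,t_{1}+1]$. Hence $p^{\circ}=\varphi'(\xi^{\circ})$ for a smooth convex $\varphi\geq0$ that vanishes near $0$. Let $D^{\circ}$ be the divergence of these scalar data. Lemma \ref{Lem:interp} gives $D^{\circ}(s,t)\geq c|p^{\circ}(s)-p^{\circ}(t)|^{2}$ for all pairs.

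For the pairs in Eq. \eqref{Eq:defect}, the interval between $s$ and $t$ meets $J$ in an interval of length at least $\min\{|s-t|,1\}$. Eq. \eqref{Eq:D_int} then gives $D^{\circ}(s,t)\geq c\min\{(s-t)^{2},1\}$. For large $\Lambda$, we conclude that $R+\frac{1}{2}\Lambda^{2}D^{\circ}\geq0$ for all pairs. The data
\[
(X,\Lambda\xi^{\circ}),\qquad(\Pi,\Lambda p^{\circ}),\qquad F+\Lambda^{2}\varphi(\xi^{\circ})
\]
have divergence $D+\Lambda^{2}D^{\circ}$, so they satisfy Eq. \eqref{Eq:interp} on $[t_{0},\infty]$ for some $L$. Lemma \ref{Lem:interp} supplies $f$, and Eq. \eqref{Eq:near} gives the asserted lower bound.

Only $\mathcal{O}(T)$ coordinates have a nonzero position or gradient before time $T$. Restricting $f$ to their span proves the last assertion.
\end{proof}

\subsubsection{Example 1}
Theorem \ref{Thm:LTI}(b) applies to some optimisers that are accelerated on their own. Consider
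\begin{equation} \label{Eq:example}
G(s)=\frac{(s^{2}+1)(s+2)}{s\,Q_{1}(s)},\qquad Q_{1}(s)=s^{3}+5s^{2}+2s+9
\end{equation}
The cubic is Hurwitz, so $G$ is admissible. It is not positive real, since
\[
\operatorname{Re}G(i\omega)=\frac{(1-\omega^{2})(5-3\omega^{2})}{|Q_{1}(i\omega)|^{2}}<0\qquad\text{for }1<\omega^{2}<5/3
\]
Let $\mathcal{A}_{G}$ update all the variables, with either dilation and $t_{0}\geq2$. We show that every smooth convex $f$ with a minimiser satisfies
\begin{equation} \label{Eq:alone}
f(\theta(t))-f_{*}\leq\frac{3\gamma(t_{0})\left[f(\theta_{0})-f_{*}\right]+\frac{9}{2}\|\theta_{0}-\theta_{*}\|^{2}}{\gamma(t)}
\end{equation}

The argument adapts a multiplier of Zames-Falb type \cite{Zames1968} to dilated coordinates. Set $\theta_{*}=0$ and $f_{*}=0$. The perspective function $U(v,\gamma)=\gamma f(v/\gamma)$ is nonnegative and jointly convex for $\gamma>0$. At $v=\gamma\theta$, its gradient is $(g,-D(*,t))$. Define
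\[
\dot{\bar{y}}=2(\theta_{0}+y-\bar{y}),\quad\bar{y}(t_{0})=\theta_{0},\qquad(\bar{v},\bar{\gamma})=(v,\gamma)-\frac{\dot{\gamma}}{2}(\bar{y},1),\qquad\mu=\frac{2}{2-\ddot{\gamma}/\dot{\gamma}}
\]
Then $\bar{\gamma}>0$, and $\mu\in[1,2]$ is nonincreasing. Differentiation gives
\[
\mu\frac{d}{dt}(\bar{v},\bar{\gamma})=\dot{\gamma}(\bar{y},1)=2\left[(v,\gamma)-(\bar{v},\bar{\gamma})\right]
\]
By monotonicity of $\nabla U$, the function $\bar{U}=U(\bar{v},\bar{\gamma})$ satisfies
\[
\mu\dot{\bar{U}}\leq\dot{\gamma}\ip{\nabla U(v,\gamma)}{(\bar{y},1)}\leq-\ip{u}{\bar{y}}
\]
Together with Eq. \eqref{Eq:consv}, this yields
\[
\frac{d}{dt}(U+\mu\bar{U})\leq-\ip{u}{\theta_{0}+y+\bar{y}}=-\ip{u}{2\theta_{0}+G_{0}[u]},\qquad G_{0}=\frac{s+4}{s+2}G
\]
The function $G_{0}$ is admissible with $r_{G_{0}}=4/9$. It is positive real because its reciprocal is a sum of positive real functions:
\[
\frac{1}{G_{0}(s)}=s+\frac{s}{s^{2}+1}+\frac{s}{s+4}
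\]
Lemma \ref{Lem:PR} and $\bar{U}(t_{0})=\bar{\gamma}(t_{0})f(\theta_{0})\leq U(t_{0})$ now prove Eq. \eqref{Eq:alone}.

For $\gamma=t^{2}$, both $\mathcal{A}_{G}$ and Nesterov's flow therefore converge as $\mathcal{O}(1/t^{2})$, in every dimension and in $\ell_{2}$. By Theorem \ref{Thm:LTI}, their block-wise combination can diverge exponentially.

\subsubsection{Example 2}
Quadratic test functions would not suffice to prove Theorem \ref{Thm:LTI}. Take $\gamma=e^{t}$ and $G(s)=\frac{s+1}{4s(s+a)}$ with $a>0$. In the time $\tau=e^{t/2}$, the optimiser $\mathcal{A}_{G}$ becomes
\[
\theta''+\frac{2a+1}{\tau}\theta'+g=0
\]
The generator is positive real exactly when $a\geq1$, which is the friction threshold $3$ of \cite{Su2016}. For a convex quadratic minimised at $0$, however, we have $\frac{d}{dt}(e^{t}F)=e^{t}\langle\Pi,\dot{X}+X/2\rangle$. The contribution of $\theta$ is $-\ip{u}{\theta_{0}/2+G_{2}[u]}$, where $G_{2}=\frac{s+1/2}{4s(s+a)}$ is positive real for $a\geq1/2$. The Nesterov block is the case $a=1$. Thus, for $1/2\leq a<1$, Lemma \ref{Lem:PR} gives the combination the rate $1/\gamma$ on every convex quadratic with a minimiser, although Theorem \ref{Thm:LTI}(b) applies.

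\section{Extension to Discrete Time} \label{Sec:Discrete}
The preceding results do not prescribe the smoothness constant. We now fix $L=1$ and a budget of $N\geq1$ steps. The partner is the optimised gradient method (OGM) \cite{Drori2014,Kim2016}. Set $\gamma_{-1}=0$ and $\gamma_{k}=\gamma_{k-1}+a_{k}$, where $a_{k}>0$ is determined by $a_{k}^{2}=2\gamma_{k}$ for $k<N$ and by $a_{N}^{2}=\gamma_{N}$. Then $a_{k}\geq2$, and OGM reads
\begin{equation} \label{Eq:OGM}
\gamma_{k}\xi_{k}=\gamma_{k-1}\xi_{k-1}^{+}+a_{k}z_{k},\qquad\xi_{k}^{+}=\xi_{k}-p_{k},\qquad z_{k+1}=z_{k}-a_{k}p_{k},\qquad z_{0}=\xi_{0}
\end{equation}
Used alone, it guarantees the error $\|\xi_{0}-\xi_{*}\|^{2}/(2\gamma_{N})$, which is optimal in high dimension \cite{Drori2017}.

Let the other block use any deterministic rule that computes $\theta_{k}$ from $g_{0},\dots,g_{k-1}$. Put $\theta_{k}^{+}=\theta_{k}-g_{k}$, $v_{k}=\gamma_{k}(\theta_{k}^{+}-\theta_{*})$, and $v_{-1}=0$. The discrete counterpart of Eq. \eqref{Eq:S} is
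\begin{equation} \label{Eq:S_N}
S_{N}^{\mathrm{d}}(\theta_{*})\triangleq\sup_{g_{0},\dots,g_{N}\in\mathbb{R}^{n}}I,\qquad I=\sum_{k=0}^{N}\ip{g_{k}}{v_{k}-v_{k-1}}+\frac{\gamma_{N}}{2}\|g_{N}\|^{2}
\end{equation}

\begin{thm}[Exact Converse in Discrete Time] \label{Thm:discrete}
For every such rule, every $\theta_{*}$, and $d\geq N+1$,
\[
\sup\left\{\gamma_{N}\left[f(X_{N})-f_{*}\right]-\frac{1}{2}\|\xi_{0}-\xi_{*}\|^{2}\right\}=S_{N}^{\mathrm{d}}(\theta_{*})
\]
The supremum is over $\xi_{0},\xi_{*}\in\mathbb{R}^{d}$ and $1$-smooth convex functions minimised at $(\theta_{*},\xi_{*})$. In particular, the combination keeps the optimal bound $\|X_{0}-X_{*}\|^{2}/(2\gamma_{N})$ if and only if $S_{N}^{\mathrm{d}}(\theta_{*})\leq\frac{1}{2}\|\theta_{0}-\theta_{*}\|^{2}$ for all $\theta_{*}$.
\end{thm}

The upper bound uses the known potential identity for OGM; see, for example, Lemma 3.4 in \cite{Hallak2026}. The lower bound borrows the orthogonal gradients of \cite{Drori2017}. In \cite{Hallak2026}, a hard instance is appended to a history that is already consistent with a convex function. Here it runs alongside a history that need not be.

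\begin{proof}
Let $X_{*}=0$, $X_{k}^{+}=X_{k}-\Pi_{k}$, and $F_{k}^{+}=F_{k}-\frac{1}{2}\|\Pi_{k}\|^{2}$. Eq. \eqref{Eq:interp} with $L=1$ is equivalent to
\[
D^{+}(i,j)\triangleq F_{i}^{+}-F_{j}^{+}-\langle\Pi_{j},X_{i}^{+}-X_{j}^{+}\rangle\geq0
\]
With terms containing $\gamma_{-1}$ read as zero, expansion gives
\[
\gamma_{k}F_{k}^{+}-\gamma_{k-1}F_{k-1}^{+}=\langle\Pi_{k},\gamma_{k}X_{k}^{+}-\gamma_{k-1}X_{k-1}^{+}\rangle-\gamma_{k-1}D^{+}(k-1,k)-a_{k}D^{+}(*,k)
\]
The OGM block contributes $\ip{p_{k}}{a_{k}z_{k}-\gamma_{k}p_{k}}$ to the inner product. For $k<N$, this equals $\frac{1}{2}(\|z_{k}\|^{2}-\|z_{k+1}\|^{2})$. For $k=N$, the same holds after adding $\frac{\gamma_{N}}{2}\|p_{N}\|^{2}$. Summation yields
\begin{equation} \label{Eq:balance_d}
\gamma_{N}F_{N}-\frac{1}{2}\|\xi_{0}\|^{2}=I-\frac{1}{2}\|z_{N+1}\|^{2}-\sum_{k=0}^{N}\left[\gamma_{k-1}D^{+}(k-1,k)+a_{k}D^{+}(*,k)\right]
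\end{equation}
This proves ``$\leq$''.

Conversely, fix $g_{0},\dots,g_{N}$, the resulting $\theta_{k}$, and $\epsilon>0$. For orthonormal vectors $e_{0},\dots,e_{N}$ and numbers $\nu_{k}>0$, put
\[
p_{k}=\nu_{k}e_{k},\qquad\xi_{0}=\epsilon e_{N}+\sum_{k=0}^{N}a_{k}p_{k},\qquad q_{k}=\ip{p_{k}}{\xi_{0}},\qquad\beta_{k}=1-\frac{1}{a_{k}}
\]
Then $z_{N+1}=\epsilon e_{N}$, and each $q_{k}$ can be given any positive value through $\nu_{k}$. Eq. \eqref{Eq:OGM} gives
\begin{equation} \label{Eq:Gram}
\langle p_{k},\xi_{j}^{+}\rangle=
\begin{cases}
q_{k} & j<k\\
\beta_{k}q_{k}\gamma_{k}/\gamma_{j} & j\geq k,\ k<N\\
\beta_{N}q_{N}+\epsilon\nu_{N}/a_{N} & j=k=N
\end{cases}
\end{equation}
Define $F_{k}^{+}=\langle\Pi_{k},X_{k}^{+}\rangle$, and choose successively
\[
q_{0}=\Lambda,\qquad q_{k}=F_{k-1}^{+}-\langle g_{k},\theta_{k-1}^{+}\rangle\quad(1\leq k\leq N)
\]
These choices make $D^{+}(*,k)=0$ and $D^{+}(k-1,k)=0$. Let $b_{k}=\beta_{0}\cdots\beta_{k}$ and $b_{-1}=1$. By induction, as $\Lambda\to\infty$, we have $q_{k}/\Lambda\to b_{k-1}$ and $F_{k}^{+}/\Lambda\to b_{k}$. Hence all $q_{k}$ and all $D^{+}(k,*)=F_{k}^{+}$ are positive for large $\Lambda$. Eq. \eqref{Eq:Gram} also gives
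\[
\frac{D^{+}(j,k)}{\Lambda}\to
\begin{cases}
b_{j}-b_{k-1} & j<k-1\\
(\gamma_{j}b_{j}-\gamma_{k}b_{k})/\gamma_{j} & j>k
\end{cases}
\]
The sequence $b_{k}$ is strictly decreasing. Moreover, $\gamma_{k}\beta_{k}=\gamma_{k-1}+a_{k}/2$ for $k<N$, and $\gamma_{N}\beta_{N}=\gamma_{N-1}$. All these limits are therefore positive, except for $(j,k)=(N,N-1)$. For this pair, $D^{+}(N-1,N)=0$ implies
\[
\begin{aligned}
\gamma_{N}D^{+}(N,N-1)&=\langle\Pi_{N}-\Pi_{N-1},\gamma_{N}X_{N}^{+}-\gamma_{N-1}X_{N-1}^{+}\rangle\\
&=\ip{g_{N}-g_{N-1}}{v_{N}-v_{N-1}}+\epsilon a_{N}\nu_{N}\to\infty
\end{aligned}
\]
For large $\Lambda$, Lemma \ref{Lem:interp} thus provides a $1$-smooth convex function that generates these iterates. The right side of Eq. \eqref{Eq:balance_d} equals $I-\epsilon^{2}/2$. Since $\epsilon$ and the $g_{k}$ were arbitrary, the proof is complete.
\end{proof}

\section{Conclusion} \label{Sec:Concl}
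This study identified a property of optimisers that is equivalent to passivity in dilated coordinates: the ability to share a convex objective with Nesterov's flow without spoiling its guarantee. The available storage is the exact cost of sharing, and the same holds with OGM in discrete time. For general nonlinear optimisers, the equivalence relies on the sharp constant of the partner. For admissible linear generators, it holds for dimension-free bounds with any constant. The passive designs of \cite{Cho2023} thus omit some accelerated generators, but each admissible generator that fails to be positive real loses the rate when it is combined with Nesterov's flow.

\end{document}
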